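# Sharp Efficiency Bounds for Tail Risk Estimation based on Expectiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daouia, Girard and Stupfler (2018) replace quantiles by expectiles in the Value at Risk and the Marginal Expected Shortfall (MES), and select the expectile level so that both approaches target the same number. We bound the statistical cost of this replacement without a tail model. The loss need only have a finite variance and a positive continuous density on a right half-line. Accuracy is measured by the nonparametric asymptotic variance at fixed levels, for independent observations. Along some sequence of levels tending to one, the variance for the expectile is asymptotically at least 2 times that for the matched quantile, and at least $e$ times that for the matched Expected Shortfall. For the MES of the market itself, the factor is 5/2. No regular estimator avoids these factors, and all three are sharp. They follow from two-sided inequalities which also give a converse: the ratio to the Expected Shortfall has a limit in $(e,4)$ if and only if the tail is of Pareto type with index in $(0,1/2)$.

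*Keywords:* Expected Shortfall; Expectiles; Marginal Expected Shortfall; Regular variation; Relative efficiency; Value at Risk.

## 1 Introduction

Expectiles were introduced by Newey and Powell (1987) as the minimizers of an asymmetric quadratic loss. They owe their place in risk management to being the only law-invariant risk measures that are both coherent and elicitable (Ziegel, 2016). A statistical argument is often added. A sample expectile uses the sizes of the exceedances, whereas a sample quantile only counts them, so the former should use the data more efficiently.

This argument is among the motivations of Daouia, Girard and Stupfler (2018), hereafter DGS. For Pareto-type tails with index $\gamma<1/2$, their Theorem 2 gives the intermediate sample expectile the relative asymptotic variance $V(\gamma)=2\gamma^3/(1-2\gamma)$. When $\gamma<1/4$, this is below the variance $\gamma^2$ of the sample quantile. More recent comparisons at a common level also favor expectiles; see Tadese and Drapeau (2020) and Fernandes, Henriques and Mendes (2026).

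At a common level, however, the two measures ask for different amounts of capital. Section 5 of DGS therefore selects the level $\tau$ at which the expectile $\xi_\tau$ equals a given Value at Risk (VaR) $q_\alpha$. Their Proposition 3 shows that $1-\tau\sim(1-\alpha)\gamma/(1-\gamma)$. At this level the ratio of the two variances becomes
$$
\frac{V(\gamma)}{\gamma^2}\cdot\frac{1-\gamma}{\gamma}=\frac{2(1-\gamma)}{1-2\gamma}>2. \tag{1}
$$
We ask whether a better estimator, or a tail of another shape, could reverse this comparison.

Earlier work compares risk measures within particular models. Daníelsson and Zhou (2016) study the accuracy of VaR and Expected Shortfall (ES) under heavy tails. Li and Wang (2023) study the ratio of tail probabilities that matches these two measures, which is $e$ for exponential tails. Limits such as (1) are routine consequences of regular variation. We seek instead bounds that hold without a tail model, in the spirit of Hodges and Lehmann (1956). We know of no earlier bound of this kind for the efficiency of tail expectiles.

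The paper makes three contributions, for losses with a finite variance and a positive continuous density on a right half-line. First, the variance ratios of the expectile to the matched VaR and ES have upper limits at least $2$ and $e$. We obtain the sharp constants as functions of the number of finite moments, together with reverse inequalities for the lower limits. Second, we determine when the first ratio has a finite limit and when the second has a limit in $(e,4)$. The latter happens exactly under the right-tail assumption of Theorem 2 of DGS. Third, we carry the bounds over to the expectile-based Marginal Expected Shortfall (MES).

Section 2 defines the quantities to be compared. Sections 3 and 4 treat the VaR and the MES. Section 5 gives examples and discusses the scope of the results. All proofs are in the Appendix.

## 2 Basic properties

Let $Y$ be a loss with distribution function $F$, and write $\bar F=1-F$. The data are $n$ independent copies of $Y$. We assume throughout:

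**Condition $\mathcal H$.** $E(Y^2)<\infty$, and $F$ has a positive continuous density $f$ on some half-line $(y_0,\infty)$.

The variances below are unaffected by translating $Y$, so we take $E(Y)=0$ and $y_0>0$. Put
$$
\pi(y)=E(Y-y)_+,\qquad m(y)=\pi(y)/\bar F(y),\qquad T(y)=E(Y\mid Y>y)=y+m(y).
$$
Since $T'=1+m'=fm/\bar F>0$, every large $x$ equals $T(b)$ for a unique $b=b(x)>y_0$, and $b\to\infty$ with $x$. The *matched levels* are defined by
$$
\alpha=F(x),\qquad \beta=F(b),\qquad \frac{1-\tau}{2\tau-1}=w:=\frac{\pi(x)}{x}.
$$
The expectile $\xi_\tau$ is the root of $E\{(Y-\xi)_++w(Y-\xi)\}=0$, and $\mathrm{ES}_\beta=(1-\beta)^{-1}\int_\beta^1q_v\,dv$. Hence
$$q_\alpha=\mathrm{ES}_\beta=\xi_\tau=x.$$

With the levels held fixed, these three functionals have the influence functions
$$
I_q=\frac{\mathbb 1(Y>x)-\bar F(x)}{f(x)},\qquad
I_{ES}=\frac{(Y-b)_+-\pi(b)}{\bar F(b)},\qquad
I_\xi=\frac{(Y-x)_++w(Y-x)}{\bar F(x)+w}.
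$$
Denote their variances by $\sigma_q^2(x)$, $\sigma_{ES}^2(x)$ and $\sigma_\xi^2(x)$. We recall the classical fact that they cannot be improved. If $P$ is the law of an observation and $\phi$ is bounded with mean zero, write $dP_{n,\phi}=(1+\phi/\sqrt n)\,dP$.

**Proposition 1.** *Let $\psi$ be one of the three functionals, and $\sigma^2$ the corresponding variance. Every sequence of estimators $\hat\psi_n$ satisfies*
$$
\sup_{\Phi}\ \liminf_{n\to\infty}\ \max_{\phi\in\Phi}\ nE_{P_{n,\phi}}\{\hat\psi_n-\psi(P_{n,\phi})\}^2\ \ge\ \sigma^2,
$$
*where $\Phi$ ranges over finite sets of bounded functions with mean zero. The empirical estimator is regular and asymptotically normal with variance $\sigma^2$, and no regular estimator has a smaller asymptotic variance.*

The ratios
$$
R_q(x)=\frac{\sigma_\xi^2(x)}{\sigma_q^2(x)},\qquad R_{ES}(x)=\frac{\sigma_\xi^2(x)}{\sigma_{ES}^2(x)}
$$
are thus the factors by which the sample size must be multiplied for the expectile to be estimated as accurately as its competitors.

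In place of a tail index we use the *local index* $\Gamma(y)\in(0,1/2)$, defined by
$$
\frac{2\Gamma(y)^2}{1-2\Gamma(y)}=\frac{E(Y-y)_+^2}{y\,E\{Y\mathbb 1(Y>y)\}}. \tag{2}
$$
Let $\gamma_-$ and $\gamma_+$ be its lower and upper limits as $y\to\infty$, and let $p^*=\sup\{p:E(Y_+^p)<\infty\}\in[2,\infty]$. We say that $F$ is of *Pareto type* with index $\gamma$ if $\bar F$ is regularly varying with index $-1/\gamma$.

**Proposition 2.** *Under $\mathcal H$, we have $\gamma_-\le 1/p^*\le\gamma_+$. For $0<\gamma<1/2$, $F$ is of Pareto type with index $\gamma$ if and only if $\gamma_-=\gamma_+=\gamma$.*

## 3 Efficiency of the expectile-based VaR

### 3.1 Bounds without a tail model

For $0\le\gamma\le1/2$, define
$$
c_q(\gamma)=\frac{2(1-\gamma)}{1-2\gamma},\qquad c_{ES}(\gamma)=(1-\gamma)^{-1/\gamma},
$$
with the endpoint values given by continuity. These functions increase strictly, from $2$ to $\infty$ and from $e$ to $4$ respectively.

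**Theorem 1.** *Under $\mathcal H$, there are sequences $x_j^+\to\infty$ and $x_j^-\to\infty$ such that, for both $\bullet=q$ and $\bullet=ES$,*
$$
\liminf_{j\to\infty}R_\bullet(x_j^+)\ge c_\bullet(\gamma_+),\qquad
\limsup_{j\to\infty}R_\bullet(x_j^-)\le c_\bullet(\gamma_-).
$$

Together with Proposition 2, this gives bounds in terms of moments alone.

**Corollary 1.** *Under $\mathcal H$, for $\bullet=q$ and $\bullet=ES$,*
$$\liminf_{x\to\infty}R_\bullet(x)\le c_\bullet(1/p^*)\le\limsup_{x\to\infty}R_\bullet(x).$$
*In particular,*
$$
\limsup_{x\to\infty}R_q(x)\ge2,\qquad \limsup_{x\to\infty}R_{ES}(x)\ge e,\qquad \liminf_{x\to\infty}R_{ES}(x)\le4.
$$

No distribution satisfying $\mathcal H$ therefore makes the expectile as accurate as either competitor at all high levels. If $E(Y_+^4)=\infty$, the two lower bounds rise to $3$ and $256/81$.

The points $x_j^\pm$ are approximate local maxima and minima of $\Gamma$. Near such a point, a Riccati equation compares the tail with a Pareto tail from one side, and this suffices to control both ratios. The selection of these points borrows from the variational principle of Ekeland (1974) and from the use of Pólya peaks in regular variation (Bingham, Goldie and Teugels, 1987, Chapters 2 and 5).

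### 3.2 Averaging over levels

For the quantile, the loss of accuracy also shows in the average over levels, taken on the logarithmic scale of return periods.

**Theorem 2.** *Under $\mathcal H$, put $x(v)=q_{1-e^{-v}}$ and fix $t_0$ large. Then*
$$
\liminf_{t\to\infty}\frac1t\int_{t_0}^t\frac{\sigma_q(x(v))}{\sigma_\xi(x(v))}\,dv\le\frac1{\sqrt2}.
$$

### 3.3 Sharpness and converse results

Consider the von Mises-type condition
$$
m'(x)\to\frac{\gamma}{1-\gamma}\quad\text{as }x\to\infty,\qquad\text{for some }\gamma\in[0,1/2). \tag{3}
$$
It holds with $\gamma=0$ for the exponential, normal and lognormal laws. It holds with their usual tail index for the Pareto and Student laws with finite variance.

**Theorem 3.** *Assume $\mathcal H$.*

*(i) $R_q(x)$ has a finite limit if and only if (3) holds. In that case $\gamma_-=\gamma_+=\gamma$, $R_q(x)\to c_q(\gamma)$ and $R_{ES}(x)\to c_{ES}(\gamma)$.*

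*(ii) $R_{ES}(x)$ has a limit in $(e,4)$ if and only if $F$ is of Pareto type with some index $\gamma\in(0,1/2)$. The limit is then $c_{ES}(\gamma)$.*

By part (i), the constants of Theorem 1 are attained for every index in $[0,1/2)$, and so is the constant of Theorem 2. The bound $4$ is approached as $\gamma\uparrow1/2$.

## 4 Marginal expected shortfall

### 4.1 Setting and objective

Let $X$ be the loss of a firm and $Y$ that of the market. Suppose that $E(X^2)<\infty$ and that $\chi(y)=E(X\mid Y=y)$ is continuous on $(y_0,\infty)$. Put $M(y)=E(X\mid Y>y)$, so that $M'=(M-\chi)f/\bar F$.

The quantile-based MES of Cai et al. (2015) is $M(q_\alpha)$, and the expectile-based MES of DGS is $M(\xi_\tau)$. At matched levels both equal $M(x)$. Proposition 1 extends to them (see the Appendix), with influence functions
$$
U+M'(x)I_q\quad\text{and}\quad U+M'(x)I_\xi,\qquad U=\frac{\{X-M(x)\}\mathbb 1(Y>x)}{\bar F(x)}. \tag{4}
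$$
Write $\sigma^2_{QMES}(x)$ and $\sigma^2_{XMES}(x)$ for their variances.

### 4.2 Results

**Theorem 4.** *Assume $\mathcal H$ and the conditions of Section 4.1. The sequences $x_j^\pm$ of Theorem 1, which depend only on $F$, can be chosen so that the following hold.*

*(i) If $\chi$ is monotone on $(y_0,\infty)$, then for all large $x$,*
$$
\sigma^2_{XMES}(x)-\sigma^2_{QMES}(x)\ge\{R_q(x)-1\}\{M(x)-\chi(x)\}^2F(x)/\bar F(x).
$$
*Along $x_j^+$, the first factor on the right is at least $1-o(1)$.*

*(ii) Let $X=Y$, $R_M=\sigma^2_{XMES}/\sigma^2_{QMES}$ and $c_M(\gamma)=(5-2\gamma)/(2-2\gamma)$. Then*
$$
\liminf_{j\to\infty}R_M(x_j^+)\ge c_M(\gamma_+)\ge\frac52,\qquad \limsup_{j\to\infty}R_M(x_j^-)\le c_M(\gamma_-)\le4.
$$
*Under (3), $R_M(x)\to c_M(\gamma)$.*

## 5 Examples and discussion

Table 1 gives the limits for light tails, for two laws simulated by DGS, and for the tail index that they estimate from daily market returns.

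| Tail | $R_q$ | $R_{ES}$ | $R_M$ |
|---|---|---|---|
| Exponential, normal, lognormal | 2 | $e$ | 2.5 |
| Student $t_5$ | 2.67 | 3.05 | 2.88 |
| Student $t_3$ | 4 | 3.38 | 3.25 |
| Condition (3) with $\gamma=0.35$ | 4.33 | 3.42 | 3.31 |

*Table 1: Limiting variance ratios at matched levels.*

Unbounded support cannot be dropped. For the uniform law, direct calculation gives the limits $1/3$, $1/2$ and $3/4$ at the right endpoint.

Nor can the bound on $R_q$ hold at every high level. Suppose that $f(y)$ is proportional to $y^{-1-1/\gamma}(1+d\sin y)$ for large $y$, with $0<d<1$ and $0<\gamma<1/2$. Lemma 1 below gives $R_q(x)\sim c_q(\gamma)(1+d\sin x)^2$, whose lower limit can be arbitrarily small.

Our variances are computed at fixed levels, which are then sent to one. Under (3) with $\gamma>0$, the outcome agrees with the intermediate-level ratio (1). The bounds do not cover extrapolation under a second-order tail model, where Theorems 6 and 7 of DGS give both approaches the same limit law. We also leave open which laws make $R_{ES}$ converge to exactly $e$ or $4$.

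## Appendix: Proofs

### A.1 Preliminary results

For $y>y_0$, put
$$g(y)=\tfrac12E(Y-y)_+^2,\qquad J(y)=E\{Y\mathbb 1(Y>y)\}=y\bar F(y)+\pi(y),$$
and define the positive functions
$$
\kappa=\frac{yJ}{g},\qquad r=\frac{y\pi}{g},\qquad u=\frac{y^2\bar F}{g}=\kappa-r,\qquad \eta=\frac{y^2f}{J}.
$$
With $a=1/\Gamma>2$ and $\nu=a-2$, equation (2) reads $\kappa=a\nu$.

We also regard these as functions of $s=\log y$, and a dot denotes $d/ds$. From $g'=-\pi$, $\pi'=-\bar F$ and $J'=-yf$, we obtain
$$
\dot g/g=-r,\qquad \dot r=r^2+2r-\kappa,\qquad \dot\kappa/\kappa=1+r-\eta. \tag{5}
$$
The Cauchy–Schwarz inequality $\pi^2\le2g\bar F$ gives
$$
r^2\le2u,\qquad\text{that is,}\qquad r^2+2r\le2\kappa. \tag{6}
$$
Since $g\to0$ and $r\le\kappa$, the first equation of (5) implies
$$
\int^\infty\kappa\,ds=\infty. \tag{7}
$$
We shall also use the identities
$$
m/y=r/u,\qquad 1-y/T=r/\kappa,\qquad yf/\bar F=\eta\kappa/u, \tag{8}
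$$
and the notation
$$
\zeta=\frac{r^2}{2u}=\frac{\bar Fm^2}{2g}\in(0,1],\qquad \theta=\frac{\eta r}{u}=\frac{1+m'}{1+m/y}.
$$

**Lemma 1.** *As $x\to\infty$, with $\eta,u,\zeta,\theta$ evaluated at $x$,*
$$
R_q\sim\frac{2\eta^2}{u}=\frac{\theta^2}{\zeta},\qquad R_M\sim(1-\zeta)(1+2\theta)+\theta^2,
$$
$$
R_{ES}\sim\tilde R:=\frac{J(b)^2g(x)}{J(x)^2g(b)}=\Big\{\frac{\kappa(b)}{\kappa(x)}\Big\}^2\Big(\frac xb\Big)^2\frac{g(b)}{g(x)}.
$$

*Proof.* Since $\pi^2\le2g\bar F$, we have $\operatorname{var}(Y-x)_+=2g-\pi^2\sim2g$ and $w^2\operatorname{var}(Y)=o(g)$. Also $\bar F(x)+w=J(x)/x$ and $\bar F(b)=J(b)/x$. Therefore
$$
\sigma_\xi^2\sim\frac{2x^2g(x)}{J(x)^2},\qquad \sigma_{ES}^2\sim\frac{2x^2g(b)}{J(b)^2},\qquad \sigma_q^2\sim\frac{\bar F(x)}{f(x)^2}.
$$
This proves the claims on $R_q$ and $R_{ES}$.

The variable $U$ is uncorrelated with $I_q$, so (4) gives
$$
\begin{aligned}
\sigma^2_{QMES}&=\operatorname{var}U+M'^2\sigma_q^2,\\
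\sigma^2_{XMES}&=\operatorname{var}U+M'^2\sigma_\xi^2+2M'\frac{1+w}{\bar F+w}\operatorname{cov}(X,Y\mid Y>x).
\end{aligned} \tag{9}
$$
For $X=Y$ we have $M'=fm/\bar F$ and $\operatorname{var}(Y\mid Y>x)=(1-\zeta)2g/\bar F$. In units of $2g/\bar F^2$, the first line of (9) is $1-\zeta+\zeta F$, which tends to $1$. The three terms of the second line are $1-\zeta$, $\theta^2\{1+o(1)\}$ and $2\theta(1-\zeta)(1+w)$. They are nonnegative and $w\to0$, which proves the claim on $R_M$. ∎

**Lemma 2.** *Let $a_0>2$, $\nu_0=a_0-2$ and $\ell>0$.*

*(i) If $\kappa\ge a_0\nu_0$ on $[s,s+\ell]$, then $r(s)\ge\nu_0(1-e^{-a_0\ell})$.*

*(ii) If $\kappa\le a_0\nu_0$ on $[s,s+\ell]$, then $r(s)\le\nu_0(1+e^{-a_0\ell})$.*

*Proof.* By (5), $\dot r=(r-\nu_0)(r+a_0)-(\kappa-a_0\nu_0)$. Put $d=\nu_0-r$ in case (i) and $d=r-\nu_0$ in case (ii). In both cases $\dot d\ge(r+a_0)d$. If $d(s)\le0$ there is nothing to prove. Otherwise $d$ stays positive and $d(s+\ell)\ge e^{a_0\ell}d(s)$.

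It remains to see that $d\le\nu_0$. In case (i) this follows from $r>0$. In case (ii), (6) gives $r(r+2)\le2\nu_0(\nu_0+2)$, whence $r\le2\nu_0$. ∎

The next lemma selects the levels. A subscript $j$ denotes evaluation at the selected point. The sequence $a_j$ may tend to $2$ or to $\infty$, and the estimates allow for both.

**Lemma 3.** *For each sign there are $x_j=x_j^\pm\to\infty$, $L_j\to\infty$ and $\omega_j\to1$ such that*
$$
\Gamma(x_j)\to\gamma_\pm,\qquad \eta_j=1+r_j+o(a_j),
$$
*and the following hold on the window $W_j=\{y:|\log(y/x_j)|\le L_j/a_j\}$:*

- *for the sign $+$: $\kappa\ge\omega_j\kappa_j$ and $r\ge\omega_j\nu_j$, with $\omega_j\le1$;*
- *for the sign $-$: $\kappa\le\omega_j\kappa_j$ and $r\le\omega_j\nu_j$, with $\omega_j\ge1$.*

*Proof.* Let $\Lambda=-\log(1-2\Gamma)>0$. Then
$$
\frac1a=\frac{1-e^{-\Lambda}}2,\qquad \kappa=\frac1{\sinh^2(\Lambda/2)},\qquad \frac{d\log\kappa}{d\Lambda}=-(a-1). \tag{10}
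$$
By (6), $(1+r)^2\le1+2\kappa\le2(a-1)^2$. Together with (5), this yields
$$
\dot\Lambda=\frac{\eta-1-r}{a-1}\ge-\sqrt2. \tag{11}
$$
We first find $s_j\to\infty$, $L_j\to\infty$ and $\varepsilon_j>0$, with $\varepsilon_jL_j\to0$ and $\Gamma(e^{s_j})\to\gamma_\pm$, such that
$$
\pm\{\Lambda(s)-\Lambda(s_j)\}\le\varepsilon_j|s-s_j|\qquad\text{for }|s-s_j|\le L_j. \tag{12}
$$

*Step 1: the sign $+$.* Fix $\varepsilon,L>0$ and $s_*>\log y_0+2L$. Take any $v_0$ with
$$\varepsilon(v_0-s_*)>\max_{[s_*-2L,\,s_*]}\Lambda.$$
Given $v_i$, let $v_{i+1}$ maximize $\Lambda(v)-\varepsilon|v-v_i|$ over $|v-v_i|\le2L$. Then $\Lambda(v_{i+1})\ge\Lambda(v_i)+\varepsilon|v_{i+1}-v_i|$, so that $\Lambda(v_i)\ge\Lambda(v_0)+\varepsilon|v_i-v_0|$. Hence no $v_i$ falls in $[s_*-2L,s_*]$, and all the $v_i$ exceed $s_*$.

Suppose that every step is longer than $L$. Then $\Lambda(v_i)\ge\varepsilon Li$, so $v_i\to\infty$, and the intervals $[v_i,v_i+2L]$ cover $[v_0,\infty)$. By (11), $\Lambda\ge\varepsilon Li-2\sqrt2L$ on the $i$th interval. By (10), $\kappa$ is then integrable, contradicting (7).

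Thus $|v_{i+1}-v_i|\le L$ for some $i$. For $|s-v_{i+1}|\le L$, maximality and the triangle inequality give
$$\Lambda(s)\le\Lambda(v_{i+1})+\varepsilon|s-v_{i+1}|.$$
Moreover $\Lambda(v_{i+1})\ge\Lambda(v_0)$. We apply this with $L=j$, $\varepsilon=j^{-2}$ and $s_*=3j$, using starting points along which $\Lambda$ tends to its upper limit. The resulting points $s_j=v_{i+1}$ have the required properties.

*Step 2: the sign $-$.* By (7) and (10), $\liminf\Lambda(s)/s=0$. We can therefore choose $v_j\to\infty$ with $\Lambda(v_j)\to\liminf\Lambda$ and $\varepsilon_j:=2\Lambda(v_j)/v_j\to0$. Indeed, the first requirement implies the second if $\liminf\Lambda$ is finite, and is automatic otherwise.

Let $s_j$ minimize $\Lambda(s)+\varepsilon_j|s-v_j|$ over $s\ge v_j/4$. Since $\Lambda>0$, we have $|s_j-v_j|\le v_j/2$. Also $\Lambda(s_j)\le\Lambda(v_j)$. The triangle inequality gives (12) with $L_j=\min(v_j/4,\varepsilon_j^{-1/2})$.

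*Step 3: conclusion.* Put $x_j=e^{s_j}$. By (12), $|\dot\Lambda(s_j)|\le\varepsilon_j$, and (11) gives the claim on $\eta_j$.

On the doubled window $|s-s_j|\le2L_j/a_j\le L_j$, the right side of (12) is $o(1/a_j)$. By (10), a change of $o(1/a_j)$ in $\Lambda_j$ changes $a$, and hence $\kappa$, by a factor $1+o(1)$. As $\kappa$ decreases in $\Lambda$, there is $\kappa_j^0\sim\kappa_j$ such that $\pm(\kappa-\kappa_j^0)\ge0$ on the doubled window.

Write $\kappa_j^0=a_j^0\nu_j^0$, with $\nu_j^0=a_j^0-2>0$. Both factors increase with their product, so $a_j^0\sim a_j$ and $\nu_j^0\sim\nu_j$. Lemma 2 with $\ell=L_j/a_j$ now gives the bound on $r$ throughout $W_j$. ∎

### A.2 Proofs of the main results

**Proof of Proposition 1 and of (4).** Let $dP_t=(1+t\phi)\,dP$. Differentiate at $t=0$ the equations
$$P_t(Y>q)=1-\alpha,\qquad E_t\{(Y-\xi)_++w(Y-\xi)\}=0,$$
and the formula $\mathrm{ES}_\beta(P_t)=\min_y\{y+E_t(Y-y)_+/(1-\beta)\}$, whose minimizer at $t=0$ is unique. The derivatives of the three functionals are $E(I_q\phi)$, $E(I_\xi\phi)$ and $E(I_{ES}\phi)$.

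Each of $E_t\{X\mathbb 1(Y>y)\}$ and $P_t(Y>y)$ is a $C^1$ function of $y$ plus $t$ times a continuous function of $y$. Both are therefore differentiable at $(t,y)=(0,x)$, and the chain rule gives (4).

The scores $\phi$ form a linear space that is dense among the centered functions of $L^2(P)$. The lower bounds are then the convolution and local asymptotic minimax theorems (van der Vaart, 1998, Theorems 25.20 and 25.21).

The empirical quantile, ES and expectile are classically asymptotically linear with these influence functions; for the last, see Holzmann and Klar (2016). The same follows for the empirical MES by the delta method, since $\{X\mathbb 1(Y>y)\}_y$ and $\{\mathbb 1(Y>y)\}_y$ are Donsker classes that are $L^2$-continuous at $x$. Regularity follows from Lemma 25.23 of van der Vaart (1998). ∎

**Proof of Proposition 2.** Let $a_0>2$. If $\gamma_+<1/a_0$, Lemma 2 with $\ell\to\infty$ gives $r\ge a_0-2$ eventually. Then $g(y)=O(y^{2-a_0})$ by (5). Since $\bar F(2y)\le2g(y)/y^2$, we get $p^*\ge a_0$.

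If $\gamma_->1/a_0$, we obtain in the same way $g(y)\ge Cy^{2-a_0}$ for large $y$, with $C>0$. Since $2g(y)\le y^{2-p}E(Y_+^p)$ for $p\ge2$, we get $p^*\le a_0$. These two facts prove the first claim.

If $\Gamma\to\gamma\in(0,1/2)$, Lemma 2 gives $r\to1/\gamma-2$, and so $u=\kappa-r$ has a positive limit. By (5), $g$ is regularly varying with index $2-1/\gamma$. Hence $\bar F=ug/y^2$ is regularly varying with index $-1/\gamma$. The converse is Karamata's theorem applied to (2). ∎

**Proof of Theorem 1.** We use the sequences of Lemma 3 and drop the index $j$. Quantities without an argument are evaluated at $x$.

*The quantile.* At $x^+$, Lemma 3 and $u=a\nu-r$ give
$$
r\ge\{1-o(1)\}\nu,\qquad u\le\{1+o(1)\}\nu(a-1),\qquad \eta\sim1+r\ge\{1-o(1)\}(a-1). \tag{13}
$$
At $x^-$ they give
$$
r\le\{1+o(1)\}\nu,\qquad u\ge\{1-o(1)\}\nu(a-1),\qquad \eta\le\{1+o(1)\}(a-1). \tag{14}
$$
Both claims follow from $R_q\sim2\eta^2/u$, because $2(a-1)/\nu=c_q(1/a)$ and $1/a\to\gamma_\pm$.

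*The ES at $x^+$, when $b\in W$.* Put $B=\kappa(b)/(\omega\kappa)\ge1$. By (8),
$$
1-\frac bx=\frac{r(b)}{\kappa(b)}\ge\frac{\omega\nu}{\omega B\kappa}=\frac1{aB}.
$$
By (5), $g(b)/g(x)\ge(x/b)^{\omega\nu}$. Since $2+\omega\nu\ge\omega a$, the second expression for $\tilde R$ in Lemma 1 gives
$$
\tilde R\ge\omega^2B^2\Big(1-\frac1{aB}\Big)^{-\omega a}\ge\omega^2\Big\{B^2\Big(1-\frac1{aB}\Big)^{-a}\Big\}^{\omega}.
$$
The logarithmic derivative in $B$ of the expression in braces is $B^{-1}\{2-(B-1/a)^{-1}\}$. This is positive for $B\ge1$ and $a>2$. Hence $\tilde R\ge\omega^2c_{ES}(1/a)^\omega$.

*The ES at $x^+$, when $b\notin W$.* Now $b<y:=xe^{-L/a}$, so $T(y)\ge x$. By (8) and (6),
$$
1-e^{-L/a}\le\frac{r(y)}{\kappa(y)}\le\Big(\frac{2}{\omega\kappa}\Big)^{1/2}.
$$
If $a\ge3$, then $\kappa\ge a^2/3$, and so $a(1-e^{-L/a})\le(6/\omega)^{1/2}$. The left side increases with $a$, so it is at least $3(1-e^{-L/3})$, which tends to $3>\sqrt6$. For large $j$ we must therefore have $a<3$, and thus $\kappa<3$.

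Put $D=J(b)/J(x)$. As $J$ and $g$ decrease,
$$
D\ge\frac{J(y)}{J(x)}=\frac{\kappa(y)}{\kappa}\,\frac xy\,\frac{g(y)}{g(x)}\ge\omega e^{L/3}.
$$
Moreover
$$g(b)\le g(x)+(x-b)\pi(b)\le g(x)+xJ(b)=g(x)(1+\kappa D).$$
Thus $\tilde R\ge D^2/(1+3D)$, which exceeds $4$ for large $j$. The two cases together give $\liminf R_{ES}(x_j^+)\ge c_{ES}(\gamma_+)$.

*The ES at $x^-$.* Put $y=\max\{b,(1-1/a)x\}$. Since $-\log(1-1/a)\le2/a$, the interval $[y,x]$ lies in $W$ for large $j$. We claim that
$$
J(b)\le\omega\kappa\,g(y)/y. \tag{15}
$$
If $y=b$, this is the inequality $\kappa(b)\le\omega\kappa$. Otherwise $x-y=x/a$, and
$$
\pi(y)\ge E\{(Y-y)\mathbb 1(Y>b)\}=(x-y)\bar F(b)=J(b)/a.
$$
Then (15) follows from $\pi(y)=r(y)g(y)/y$ and $r(y)\le\omega\nu$.

Using (15), $J(x)=\kappa g(x)/x$, $g(b)\ge g(y)$ and (5), we conclude that
$$
\tilde R\le\omega^2\Big(\frac xy\Big)^2\frac{g(y)}{g(x)}\le\omega^2\Big(\frac xy\Big)^{2+\omega\nu}\le\omega^2c_{ES}(1/a)^\omega.
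$$
The right side tends to $c_{ES}(\gamma_-)$. ∎

**Proof of Theorem 2.** Let $t=-\log\bar F(y)$, so that $\dot t=\eta\kappa/u$ by (8). By Lemma 1, $\sqrt2\,\sigma_q/\sigma_\xi\sim\sqrt u/\eta$. Put $K=r/u^2=\pi g/(y^3\bar F^2)$. Then
$$
\dot K/K=2\dot t-u/r-r-3.
$$
The inequality $2\sqrt u\le u/r+r$ and (6) give
$$
2\frac{\sqrt u}{\eta}\,\dot t=\frac{2\kappa}{\sqrt u}=2\sqrt u+\frac{2r}{\sqrt u}\le\frac ur+r+3=2\dot t-\frac{\dot K}{K}.
$$
Integrating, we obtain
$$\int_{t_0}^t\frac{\sqrt u}{\eta}\,dt\le t-\tfrac12\log K+O(1).$$

By (6) and (8), $K\ge(m/y)^3/2$. Also $d\log T/dt=m/T\le m/y$, and $\log T\to\infty$. Hence $m/y\ge t^{-2}$ for arbitrarily large $t$. At these values $-\log K\le6\log t+\log2=o(t)$, and the result follows. ∎

**Proof of Theorem 3.** We begin with a consequence of Theorem 1. If $R_\bullet\to c$, then $c_\bullet(\gamma_+)\le c\le c_\bullet(\gamma_-)$. Since $c_\bullet$ is strictly increasing,
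$$
\gamma_-=\gamma_+\quad\text{and}\quad c=c_\bullet(\gamma_+). \tag{16}
$$

*(i), sufficiency.* Assume (3) and put $\lambda=\gamma/(1-\gamma)<1$. Then $m/y\to\lambda$ and $\theta\to1$. We have $(\bar Fm^2)'=-\pi(1-m')$ and $\bar Fm^2\le2g\to0$. L'Hôpital's rule therefore gives $\zeta\to(1-\lambda)/2$. By Lemma 1,
$$
R_q\to\frac2{1-\lambda}=c_q(\gamma),\qquad R_M\to\frac{5+3\lambda}2=c_M(\gamma). \tag{17}
$$

Next, $x=b+m(b)$, and $m(b+vm(b))/m(b)\to1+\lambda v$ uniformly in $v\in[0,1]$. Since $(\log\pi)'=-1/m$, it follows that $\pi(b)/\pi(x)\to(1+\lambda)^{1/\lambda}$, read as $e$ when $\lambda=0$. Finally $g/J^2=m^3/(2\zeta\pi T^2)$, and both $m(x)/m(b)$ and $T(x)/T(b)$ tend to $1+\lambda$. Hence
$$\tilde R\to(1+\lambda)^{1+1/\lambda}=c_{ES}(\gamma).$$
By (16), $\gamma_\pm=\gamma$.

*(i), necessity.* Suppose that $R_q$ has a finite limit. By (16), $\Gamma\to\gamma$ for some $\gamma<1/2$, and $2\eta^2/u\to c_q(\gamma)$. By (8), $1+m'=\eta\kappa r/u^2$.

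If $\gamma>0$, put $a_0=1/\gamma$ and $\nu_0=a_0-2$. Then $\kappa\to a_0\nu_0$, and $r\to\nu_0$ by Lemma 2. Therefore $u\to\nu_0(a_0-1)$ and $\eta\to a_0-1$. It follows that $1+m'\to a_0/(a_0-1)$, which is (3).

If $\gamma=0$, then $\kappa\to\infty$. By (6), $z=r/\sqrt\kappa$ lies in $(0,\sqrt2]$, so $u\sim\kappa$ and $\eta\sim\sqrt\kappa$. From (5),
$$
\dot z=\tfrac12\sqrt\kappa\,\{(z-1)(z+2)+o(1)\}.
$$
Fix $\delta\in(0,1)$. If $z\ge1+\delta$ at a sufficiently large $s$, then $z$ increases without bound. If $z\le1-\delta$ at such a point, then $z$ eventually becomes negative. Both are impossible, so $z\to1$ and $1+m'\to1$.

*(ii).* If the limit lies in $(e,4)$, then (16) gives $\gamma_-=\gamma_+\in(0,1/2)$, and Proposition 2 applies. Conversely, let $F$ be of Pareto type with index $\gamma\in(0,1/2)$. By Karamata's theorem, $x/b\to1/(1-\gamma)$ and $g/J^2$ is regularly varying with index $1/\gamma$. Hence $\tilde R\to(1-\gamma)^{-1/\gamma}$. ∎

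**Proof of Theorem 4.** (i) If $\chi$ is monotone, then $M'(x)$ and
$$\operatorname{cov}(X,Y\mid Y>x)=\operatorname{cov}(\chi(Y),Y\mid Y>x)$$
have the same sign. The last term of (9) is therefore nonnegative. The claim follows from $M'^2\sigma_q^2=(M-\chi)^2F/\bar F$ and Theorem 1.

(ii) Put $\theta_0=r(1+r)/u$. At $x^+$, (13) gives $\theta\sim\theta_0$. At $x^-$, (14) gives $r/u=O(1/a)$ and $\theta_0=O(1)$, so $\theta=\theta_0+o(1)$ by Lemma 3. In the expression for $R_M$ in Lemma 1 we may thus replace $\theta$ by $\theta_0$. The error is a factor $1+o(1)$ at $x^+$, and an additive $o(1)$ at $x^-$. The result is
$$
(1-\zeta)(1+2\theta_0)+\theta_0^2=1+\frac{r(4+3r)}{2u}+\frac{r^2(1+r)}{u^2}.
$$
The right side is a polynomial in $r$ and $1/u$ with positive coefficients. At $r=\nu$ and $u=\nu(a-1)$ it equals $(5a-2)/(2a-2)=c_M(1/a)$. The two inequalities now follow from (13) and (14). The limit under (3) is given by (17). ∎
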